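# A Moment Threshold for Randomized Proximal Dual Consensus ADMM over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized proximal dual consensus ADMM (PDC-ADMM) solves linearly coupled convex problems over networks with randomly ON/OFF agents and failing links. Its averaged iterates are known to converge at rate $O(1/k)$ in the mean. This paper asks how many moments of the constraint violation obey this rate. We consider connected networks of at least three agents, a common ON probability $\alpha$, and a link failure probability $p$, with $0<\alpha^2(1-p)<1$ and all events independent. We show that there is a finite critical order $\kappa^\star>2$. Moments of lower order obey the rate for every convex problem with a saddle point and solvable subproblems. Moments above an explicit order can grow exponentially along a subsequence, even for a least-norm problem with two equations. The method therefore has no general error bound that is polylogarithmic in the inverse failure probability of the bound. For $\alpha=1$ and fixed $p$, we prove that $\kappa^\star=\Theta(1/\mu)$ on every such network, where $\mu$ is the fourth power of the $2\to4$ norm of the cut space of the graph. Neither edge connectivity nor inverse effective resistance gives this order. For fixed $\alpha<1$ and fixed $p$, the critical order is $\Theta(1)$, however well connected the network is.

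## I. Introduction

Many tasks in distributed learning and power system control require $N$ agents to solve

$$
\mathsf{(P)}\qquad \min_{x}\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N E_ix_i=q,\quad C_ix_i\preceq d_i,\quad x_i\in\mathcal S_i\ \ \forall i .
$$

Here $x_i\in\mathbb R^K$, $q\in\mathbb R^L$, and the data indexed by $i$ are private to agent $i$. Chang [1] proposed PDC-ADMM for $\mathsf{(P)}$, together with a randomized version that tolerates sleeping agents and failed links. Let $\bar x^M$ and $\bar r^M$ be the averages of the first $M$ iterates and slack variables of the randomized version. Theorem 2 of [1] states that

$$
\big|\mathbb E[F(\bar x^M)-F^\star]\big|+\Big\|\mathbb E\Big[\sum_iE_i\bar x_i^M-q\Big]\Big\|+\sum_i\big\|\mathbb E[C_i\bar x_i^M+\bar r_i^M-d_i]\big\|=O(1/M). \tag{1}
$$

The expectations in (1) are inside the norms, so the errors of different runs may cancel. A user of the method sees a single run, whose errors are

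$$
\mathrm{Res}_M\triangleq\Big\|\sum_iE_i\bar x_i^M-q\Big\|+\sum_i\|C_i\bar x_i^M+\bar r_i^M-d_i\|,\qquad \mathrm{Obj}_M\triangleq|F(\bar x^M)-F^\star|.
$$

One would like to improve (1) to $\mathrm{Res}_M=O(\log(1/\delta)/M)$ with probability $1-\delta$. That would give $\mathbb E\,\mathrm{Res}_M^\kappa=O(M^{-\kappa})$ for every $\kappa$. We show that this is impossible, and we locate the order at which the improvement stops.

Several guarantees are known for related methods. Wei and Ozdaglar [2] proved a bound of type (1) for asynchronous ADMM. Almost sure convergence was proved in [3], [4], and local mean-square linear convergence over lossy links, for smooth strongly convex costs, in [5]. For the stochastic primal-dual hybrid gradient method, Alacaoglu, Fercoq and Cevher [6] obtained an $O(1/M)$ bound on the expected primal-dual gap. The rates in these works concern the first two moments. A recent lower bound for ADMM [7] concerns the KKT residual of the deterministic method.

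Power laws are a classical feature of random linear recursions [8]. They have been found in averaging protocols that lose mean-square stability [9], and in decentralized stochastic gradient descent with random data [10]. In our setting the data are deterministic and the method is always mean-square stable. We know of no earlier work that determines the order of its tail exponent from the graph.

The paper makes three contributions, under the assumptions of Section II.

- We prove that $\sup_M M\,\mathrm{Res}_M$ has finite moments of every order below an explicit $\kappa_->2$ (Theorem 1). In particular, the expectations in (1) can be moved outside the norms, and the rate holds almost surely.
- On every connected network with $N\ge3$, and for every order above an explicit $\kappa_+$, we construct a least-norm problem for which that moment of $\mathrm{Res}_M$ grows exponentially along a subsequence (Theorem 2).
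- For fixed probabilities, $\kappa_-$ and $\kappa_+$ agree up to a factor that does not depend on the network (Corollary 1). Redundant links thus lighten the tails caused by link failures, but they cannot raise the exponent beyond a constant when agents sleep.

Section II describes the model. Sections III and IV state the two bounds, Section V compares them, and Section VI concludes. The main proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the componentwise order. For a random vector $Z$, we write $\|Z\|_{L^\kappa}=(\mathbb E\|Z\|^\kappa)^{1/\kappa}$.

## II. Network Model, Algorithm and Assumptions

### A. Network Model

The network is a simple undirected graph $\mathcal G$ with $m$ links, degrees $n_i$, and minimum degree $n_{\min}$. We orient each link $e=(i,j)$ arbitrarily and put $(\nabla\phi)_e=\phi_i-\phi_j$. Vectors of the form $\nabla\phi$ are called *gradients*, and they form the cut space of $\mathcal G$.

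**Assumption 1.** *The graph is connected and $N\ge3$. In each iteration, each agent is ON with probability $\alpha$ and each link fails with probability $p$. These events are independent across agents, links and iterations. Moreover, $\beta\triangleq\alpha^2(1-p)\in(0,1)$.*

A link is *active* if it does not fail and both of its agents are ON. This has probability $\beta$. The graph enters our results mainly through

$$
\mu\triangleq\max_{\phi\in\mathbb R^N,\ \nabla\phi\neq0}\ \frac{\sum_e(\nabla\phi)_e^4}{\big(\sum_e(\nabla\phi)_e^2\big)^2}. \tag{2}
$$

Informally, $1/\mu$ is the smallest number of links on which a gradient can concentrate. The indicator of a minimum-degree agent, together with $m\ge Nn_{\min}/2$, shows that

$$
\frac1{n_{\min}}\le\mu\le1,\qquad \mu-\frac1m\ge\frac\mu3,\qquad 1-\frac{n_{\min}}m\ge\frac13 . \tag{3}
$$

### B. Algorithm and Assumptions

The method below is [1, Algorithm 3], with penalty parameters $c,\tau_i>0$. We write $\lambda_i$ for the variable called $p_i$ there.

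**Algorithm 1 (Randomized PDC-ADMM).** Start from given $x_i^0,r_i^0,y_i^0,z_i^0$, with $\lambda_i^0=0$ and $t_e^0=(y_i^0+y_j^0)/2$. In iteration $k$, define

$$
Y_i(x)=\frac{E_ix-q/N-\lambda_i^{k-1}+2c\sum_{e\ni i}t_e^{k-1}}{2cn_i},\qquad Z_i(x,r)=z_i^{k-1}+\frac{C_ix+r-d_i}{\tau_i}.
$$

1. Each ON agent computes
$$
(x_i^k,r_i^k)\in\arg\min_{x\in\mathcal S_i,\,r\succeq0}\Big\{f_i(x)+cn_i\|Y_i(x)\|^2+\frac{\tau_i}2\|Z_i(x,r)\|^2\Big\}, \tag{4}
$$
and sets $y_i^k=Y_i(x_i^k)$ and $z_i^k=Z_i(x_i^k,r_i^k)$.
2. Each active link $e=(i,j)$ sets $t_e^k=(y_i^k+y_j^k)/2$. It also adds $c(y_i^k-y_j^k)$ to $\lambda_i$ and subtracts the same vector from $\lambda_j$.
3. All other variables keep their values.

**Assumption 2.** *The $f_i$ are proper, closed and convex, and the $\mathcal S_i$ are closed and convex. With the inequalities written as $C_ix_i+r_i=d_i$, $r_i\succeq0$, the Lagrangian of $\mathsf{(P)}$ has a saddle point $(x^\star,r^\star;y^\star,z^\star)$. The minima in (4) are attained, and ties are broken by a fixed rule. Finally, $x_i^0\in\mathcal S_i\cap\operatorname{dom}f_i$ and $r_i^0\succeq0$.*

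The *critical order* $\kappa^\star=\kappa^\star(\mathcal G,\alpha,p)$ is the supremum of those $\kappa$ for which $\mathbb E\,\mathrm{Res}_M^\kappa=O(M^{-\kappa})$ holds for all problems, penalty parameters and initial points satisfying Assumption 2. The implied constant may depend on all of these.

## III. Moments That Converge at Rate $O(1/k)$

Let

$$
v(\pi)=\frac{1-2\pi}{2\ln((1-\pi)/\pi)},
$$

extended continuously by $v(0)=v(1)=0$ and $v(1/2)=1/4$. This is the sub-Gaussian variance of a Bernoulli variable with mean $\pi$, and $v(\pi)=v(1-\pi)\le1/4$. Define

$$
\kappa_-\triangleq\max\Big\{2+\frac\beta2,\ \frac{\beta^2}{2\,(v(\alpha)+\mu\,v(p))}\Big\}. \tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\kappa\in[2,\kappa_-)$,*

$$
\sup_{M\ge1}M\,\mathrm{Res}_M\in L^\kappa\qquad\text{and}\qquad\sup_{M\ge1}M\,\mathrm{Obj}_M\in L^{\kappa/2}. \tag{6}
$$

*If $\alpha=1$ and $2\le\ln(1/\delta)\le\kappa_-/2$, then with probability at least $1-\delta$,*

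$$
\Big\|\sum_iE_i\bar x_i^M-q\Big\|\le\frac{22\,c\sqrt{mH_0}\,\ln^{3/2}(1/\delta)}{\beta M}\qquad\text{for all }M\ge1. \tag{7}
$$

*Here $H_0$ is the weighted squared initial distance to the saddle point defined in (A.4).*

Appendix A contains the proof. By Markov's inequality, (6) gives $\mathrm{Res}_M=O(\delta^{-1/\kappa}/M)$ with probability $1-\delta$, simultaneously for all $M$.

**Remark 1.** The analysis in [1] measures the error of one multiplier on each link. The algorithm uses these multipliers only through the sums $\lambda_i$, so their error can be projected onto the cut space. After this projection, (2) limits how much the outcomes of a few links can change the error. This is the source of the factor $1/\mu$ in (5).

## IV. Moments That Diverge

The hard instances are least-norm problems with $K=1$, $L=2$, $\mathcal S_i=\mathbb R$ and no inequality constraints:

$$
f_i(x_i)=x_i^2,\qquad E_i=\begin{bmatrix}\epsilon^{-2}\\-\epsilon^{-1}\phi_i\end{bmatrix},\qquad q=\begin{bmatrix}0\\-\epsilon\|\phi\|^2\end{bmatrix}. \tag{8}
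$$

Here $\epsilon>0$ is small, and $\phi\in\mathbb R^N$ is nonzero with $\sum_i\phi_i=0$. Define

$$
\kappa_+\triangleq1+\frac{8(2-\beta)}{\max\big\{\alpha^2p\,(\mu-1/m),\ \ \alpha(1-\alpha)(1-p)(1-n_{\min}/m)^2\big\}}. \tag{9}
$$

This number is finite by Assumption 1 and (3).

**Theorem 2.** *Under Assumption 1, let $c>0$ and $\kappa>\kappa_+$. There is a problem of the form (8) on which Algorithm 1, started from zero, satisfies*

$$
\limsup_{M\to\infty}\frac1M\ln\mathbb E\,\mathrm{Res}_M^\kappa>0\qquad\text{and}\qquad\limsup_{M\to\infty}\frac1M\ln\mathbb E\,\mathrm{Obj}_M^{\kappa/2}>0. \tag{10}
$$

*On the same problem there are sequences $M_j\to\infty$ and $\delta_j\to0$ such that*

$$
\mathbb P\big(\mathrm{Res}_{M_j}>\delta_j^{-1/\kappa}\big)>\delta_j. \tag{11}
$$

Appendix B contains the proof. By (11), no bound that is polylogarithmic in $1/\delta$ holds for all $\delta$. This remains so if the constant may depend on the problem and the factor $1/M$ is dropped.

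**Remark 2.** The mechanism is parametric resonance, which is known to destabilize high moments of weakly damped random oscillators [11]. In (8), the error rotates slowly between a consensus mode, spread evenly over all links, and a multiplier mode proportional to $\nabla\phi$. The amplitude grows if the links carrying $\nabla\phi$ are slightly more active while that mode fills and slightly less active while it empties. For $\alpha=1$ and fixed $p$, the bias needed to double the amplitude has relative entropy $O(1/\mu)$, however slow the rotation is.

**Remark 3.** Tuning $c$ is not a general remedy. The statements about $\mathrm{Res}_M$ also hold with $f_i=0$ in (8), as noted in the proof. In that case the iterates $x^k$ do not depend on $c$, so one instance serves for every $c$.

## V. Dependence on the Network

**Corollary 1.** *Under Assumption 1, $\kappa_-\le\kappa^\star\le\kappa_+$, and the following hold.*

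*(a) If $\alpha=1$, then*
$$
\frac{2(1-p)^2}{\mu}\le\kappa^\star\le\frac{49}{p\,\mu}.
$$

*(b) If $\alpha<1$, then*
$$
2<\kappa^\star\le1+\frac{144}{\alpha(1-\alpha)(1-p)}.
$$

*(c) If $\bar p\triangleq\max\{1-\alpha,p\}\le1/2$, then $\kappa^\star=\Theta(\ln(1/\bar p))$, with constants depending only on $\mathcal G$.*

Parts (a) and (b) follow from Theorems 1 and 2, (3), and $v\le1/4$. Part (c) is proved in Appendix C.

We now compare $\mu$ with standard graph parameters. Let $\mathrm{ec}$ be the edge connectivity and $\sigma_2$ the smallest nonzero Laplacian eigenvalue. Let $\rho_e=\max_\phi(\nabla\phi)_e^2/\|\nabla\phi\|^2$ be the effective resistance of link $e$, and let $\rho=\max_e\rho_e$. Then

$$
\max\{1/\mathrm{ec},\ \rho^2\}\le\mu\le\rho\le2/\sigma_2. \tag{12}
$$

For the lower bounds, insert into (2) the indicator of one side of a minimum cut, and a maximizer of $\rho$. The upper bounds follow from $\sum_eg_e^4\le\|g\|^2\max_eg_e^2$, and from $(\phi_i-\phi_j)^2\le2\|\phi\|^2$ applied to centered $\phi$.

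In both examples below, $\alpha=1$ and $p\in(0,1)$ is fixed.

**Example 1:** By (12), $\kappa^\star=\Theta(N)$ on complete graphs, and $\kappa^\star=\Theta(n)$ on $n$-regular graphs with $\sigma_2=\Omega(n)$. On complete graphs, (7) therefore applies down to $\delta=\exp(-\Theta(N))$. Attaching one agent by a single link makes $\mu=1$ and reduces $\kappa^\star$ to $\Theta(1)$.

**Example 2:** Let $j\ge2$. Take layers $0,\dots,j^7$ of $n=j^4$ agents each, and join consecutive layers completely. Add one extra link from the first layer to the last.

Every cut splits one of the complete bipartite pieces, and the minimum degree is $n$, so $\mathrm{ec}=j^4$. Each piece has $\sigma_2=n$, so the ordinary links have $\rho_e\le2/j^4$. For the extra link, taking $\phi$ to be the layer index gives $\rho_e\ge1/(1+j)$. A unit flow spread evenly through the layers gives $\rho_e\le2/n+j^7/n^2\le2/j$, by Thomson's principle. Hence $(1+j)^{-2}\le\mu\le4j^{-2}+2j^{-4}$, and

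$$
1/\rho=\Theta(j),\qquad\kappa^\star=\Theta(j^2),\qquad\mathrm{ec}=j^4 .
$$

Thus neither $1/\rho$ nor $\mathrm{ec}$ can replace $1/\mu$ in Corollary 1(a).

## VI. Conclusions

Under independent failures, the $O(1/k)$ guarantee of randomized PDC-ADMM extends from the mean to a finite range of moments. For fixed probabilities, we have determined this range up to a constant factor on every connected network of at least three agents. It is $\Theta(1/\mu)$ when only links fail and $\Theta(1)$ when agents also sleep.

We have not determined the exact value of $\kappa^\star$, nor its order when the graph grows and the failure probabilities vanish at the same time. The lower bound concerns Algorithm 1 and does not apply to every method for $\mathsf{(P)}$.

## Appendix A: Proof of Theorem 1

Let $\mathcal F_k$ be the history up to iteration $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Besides the maximal inequality for nonnegative supermartingales, we use three published facts.

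- **(F1)** [12] If $\chi$ is Bernoulli with mean $\pi$, then $\mathbb E\exp(x(\chi-\pi))\le\exp(v(\pi)x^2/2)$ for all real $x$.
- **(F2)** [13] Let $D_k\ge0$ and $U_{k-1}$ be $\mathcal F_{k-1}$-measurable. If $\mathbb E_{j-1}\sum_{k\ge j}D_k\le U_{j-1}$ for all $j\geq1$, then $\|\sum_kD_k\|_{L^\gamma}\le\gamma\|\sup_kU_k\|_{L^\gamma}$ for $\gamma\ge1$.
- **(F3)** [14] If $b^k$ are martingale differences in a Hilbert space and $\kappa\ge2$, then
$$
\Big\|\sup_M\Big\|\sum_{k\le M}b^k\Big\|\Big\|_{L^\kappa}\le\kappa\,\Big\|\sum_k\|b^k\|^2\Big\|_{L^{\kappa/2}}^{1/2}.
$$

Let $\chi_i^k$ indicate that agent $i$ is ON, and let $\chi_e^k$ indicate that link $e$ does not fail. Put $\xi_e^k=\chi_i^k\chi_j^k\chi_e^k$ for $e=(i,j)$.

**Step 1: The full step.** This step follows [1, Appendix D]. Put $\lambda_i^\star=E_ix_i^\star-q/N$. These vectors sum to zero, so $2c\nabla^Tu^0=-\lambda^\star$ is solvable, where $\nabla$ acts on each of the $L$ coordinates. Let $u^0$ be the minimum-norm solution, and set

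$$
u_e^k=u_e^{k-1}+\xi_e^k\,\frac{y_i^k-y_j^k}2,\qquad s_e^k=t_e^k-y^\star,\qquad\zeta_i^k=\sqrt{\frac{\tau_i}{4c}}\,(z_i^k-z_i^\star).
$$

Then $\lambda^k-\lambda^\star=2c\nabla^Tu^k$ for all $k$. The error vector $w^k=(s^k,u^k,\zeta^k)$ consists of link blocks $(s_e,u_e)$ and agent blocks $\zeta_i$.

A tilde denotes the value that iteration $k$ would produce if all agents and links were active. Let $\Delta^k=\tilde w^k-w^{k-1}=(\Delta s,\Delta u,\Delta\zeta)$, which is $\mathcal F_{k-1}$-measurable. The actual iteration adds $\Delta^k$ on the active blocks only. We drop the index $k$ when it is clear. The definitions of $Y_i$ and $Z_i$ give

$$
E_i(\tilde x_i-x_i^\star)=2c\Big[\sum_{e\ni i}\Delta s_e+(\nabla^T\tilde u)_i\Big],\qquad C_i\tilde x_i+\tilde r_i-d_i=2\sqrt{c\tau_i}\,\Delta\zeta_i. \tag{A.1}
$$

Summing the first identity over $i$ yields

$$
\sum_iE_i\tilde x_i-q=4c\sum_e\Delta s_e. \tag{A.2}
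$$

Define

$$
G_i(x,r)=f_i(x)-f_i(x_i^\star)+\langle y^\star,E_i(x-x_i^\star)\rangle+\langle z_i^\star,C_ix+r-d_i\rangle .
$$

By the saddle point property, $G_i\ge0$ for $x\in\mathcal S_i$ and $r\succeq0$. Write $G^k$ and $\tilde G^k$ for $\sum_iG_i$ at the actual and full iterates.

The optimality condition of (4) says that $(\tilde x_i,\tilde r_i)$ minimizes $f_i(x)+\langle\tilde y_i,E_ix\rangle+\langle\tilde z_i,C_ix+r\rangle$ over the same set. Comparing with $(x_i^\star,r_i^\star)$ and using (A.1), we get

$$
\tilde G\le-\sum_i\langle\tilde y_i-y^\star,E_i(\tilde x_i-x_i^\star)\rangle-4c\langle\tilde\zeta,\Delta\zeta\rangle=-4c\langle\tilde w,\Delta\rangle .
$$

**Step 2: A projected energy.** Let $\Pi$ be the orthogonal projection onto gradients, and put $\hat w=(s,\Pi u,\zeta)$ at time $k-1$. Since $\Delta u=\nabla\tilde y/2$ is a gradient, $\langle\tilde w,\Delta\rangle=\langle\hat w+\Delta,\Delta\rangle$. Therefore

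$$
\|\hat w+\Delta\|^2-\|\hat w\|^2\le-D_k,\qquad D_k\triangleq\|\Delta^k\|^2+\frac{\tilde G^k}{2c}. \tag{A.3}
$$

Define

$$
V_k=\frac{\|s^k\|^2+\|\Pi u^k\|^2}\beta+\frac{\|\zeta^k\|^2}\alpha,\qquad H_0=\max\Big\{V_0,\ \frac{\max_e\|s_e^0\|^2}\mu\Big\}, \tag{A.4}
$$

and let $H_k=\max\{H_{k-1},V_k\}$ and $H_\infty=\sup_kH_k$. Note that $\|\hat w\|^2\le V_{k-1}$.

For each block $b$, put $\omega_b=\|\hat w_b+\Delta_b\|^2-\|\hat w_b\|^2$. Since $\Pi$ is an orthogonal projection,

$$
0\le V_k\le V_{k-1}+X_k,\qquad X_k\triangleq\frac1\beta\sum_e\xi_e^k\omega_e+\frac1\alpha\sum_i\chi_i^k\omega_i,\qquad\mathbb E_{k-1}X_k\le-D_k. \tag{A.5}
$$

We claim that

$$
W\triangleq\sum_b|\omega_b|\le2\sqrt{V_{k-1}}\,\|\Delta\|,\qquad\sum_e\omega_e^2\le8\mu H_{k-1}\|\Delta\|^2. \tag{A.6}
$$

The first bound follows from $\omega_b=\langle\Delta_b,2\hat w_b+\Delta_b\rangle$, Cauchy–Schwarz and (A.3). For the second, write

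$$
\omega_e=\langle\Delta s_e,\ s_e+\tilde s_e\rangle+\langle\Delta u_e,\ (2\Pi u+\Delta u)_e\rangle .
$$

The parallelogram law, (A.3) and (3) give

$$
\|\tilde s_e\|^2\le\frac1{2n_{\min}}\sum_in_i\|\tilde y_i-y^\star\|^2=\frac{\|\tilde s\|^2+\|\Delta u\|^2}{n_{\min}}\le\mu V_{k-1}.
$$

Each $s_e^{k-1}$ is either the initial value or an earlier full iterate, so $\|s_e^{k-1}\|^2\le\mu H_{k-1}$. Thus the first terms of the $\omega_e$ form a vector of norm at most $2\sqrt{\mu H_{k-1}}\|\Delta s\|$.

For an $\mathbb R^L$-valued gradient $g$, the triangle inequality over coordinates and (2) give $(\sum_e\|g_e\|^4)^{1/2}\le\sqrt\mu\|g\|^2$. Hence $\sum_e\langle g_e,g_e'\rangle^2\le\mu\|g\|^2\|g'\|^2$ for any two gradients. So the second terms form a vector of norm at most $2\sqrt{\mu H_{k-1}}\|\Delta u\|$. This proves (A.6).

**Step 3: The tail of the energy.** We show that

$$
\mathbb P(H_\infty>xH_0)\le x^{-\kappa_-/2}\qquad\text{for all }x\ge1. \tag{A.7}
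$$

If $V_{k-1}=0$, then $\Delta=0$ and $V_k=0$. We may therefore assume that the denominators below are positive.

First let $\nu=1+\beta/4$. The weighted arithmetic-geometric mean inequality gives $(1+x)^\nu\le1+\nu x+(\nu-1)x^2$ for $x\ge-1$. We have $|X_k|\le W/\beta$ and $\mathbb E_{k-1}|X_k|\le W$, so $\mathbb E_{k-1}X_k^2\le4V_{k-1}\|\Delta\|^2/\beta$. Taking $x=X_k/V_{k-1}$ gives

$$
\mathbb E_{k-1}V_k^\nu\le V_{k-1}^\nu-(\nu-1)V_{k-1}^{\nu-1}\|\Delta\|^2 .
$$

Thus $V_k^\nu$ is a supermartingale, which proves (A.7) for the first term of (5).

Next let $\nu=\beta^2/(4(v(\alpha)+\mu v(p)))$. The variable $X_k$ is affine in each of the independent indicators separately. Its slope in $\chi_e$ is at most $|\omega_e|/\beta$ in absolute value. Its slope in $\chi_i$ is at most

$$
\ell_i=\frac1\beta\Big(|\omega_i|+\sum_{e\ni i}|\omega_e|\Big),\qquad\text{and}\qquad\sum_i\ell_i^2\le\max_i\ell_i\cdot\sum_i\ell_i\le\frac{2W^2}{\beta^2}.
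$$

Reveal the indicators one at a time. Each increment of the resulting martingale is a centered indicator times a conditional average of its slope. By (F1) and (A.6),

$$
\mathbb E_{k-1}\exp\big(x(X_k-\mathbb E_{k-1}X_k)\big)\le\exp\big(x^2H_{k-1}\|\Delta\|^2/\nu\big).
$$

With $x=\nu/H_{k-1}$ and (A.5), this gives $\mathbb E_{k-1}\exp(\nu X_k/H_{k-1})\le1$.

Now consider a function of the process and its running maximum, in the spirit of Azéma and Yor [15]:

$$
\Phi_k=H_k^\nu\exp\big(\nu(V_k/H_k-1)\big).
$$

Treating the cases $V_k\le H_{k-1}$ and $V_k>H_{k-1}$ separately, and using $x\le\exp(x-1)$, we obtain

$$
V_k^\nu\le\Phi_k\le H_{k-1}^\nu\exp\big(\nu(V_k/H_{k-1}-1)\big)\le\Phi_{k-1}\exp(\nu X_k/H_{k-1}).
$$

So $\Phi_k$ is a supermartingale with $\Phi_0\le H_0^\nu$, and (A.7) holds for the second term of (5) as well. Integrating (A.7) gives

$$
\mathbb E H_\infty^{\kappa/2}\le\frac{\kappa_-}{\kappa_--\kappa}\,H_0^{\kappa/2}\qquad(2\le\kappa<\kappa_-). \tag{A.8}
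$$

**Step 4: Sums of full iterates.** By (A.5), $\mathbb E_{j-1}\sum_{k\ge j}D_k\le V_{j-1}$. Hence (F2) gives $\|\sum_kD_k\|_{L^{\kappa/2}}\le\frac\kappa2\|H_\infty\|_{L^{\kappa/2}}$. Moreover,

$$
\beta\sum_{k\le M}\Delta s_e^k=s_e^M-s_e^0-\sum_{k\le M}(\xi_e^k-\beta)\Delta s_e^k. \tag{A.9}
$$

Apply (F3) to the last sum, stacked over all links, and use (A.2). This gives

$$
\Big\|\sup_M\Big\|\sum_{k\le M}\Big(\sum_iE_i\tilde x_i^k-q\Big)\Big\|\Big\|_{L^\kappa}\le\frac{4c\sqrt m}\beta\Big(2+\frac{\kappa^{3/2}}{\sqrt2}\Big)\|H_\infty\|_{L^{\kappa/2}}^{1/2}. \tag{A.10}
$$

The same argument with $(\zeta_i,\chi_i,\alpha)$, together with (A.1), shows that $\sup_M\|\sum_{k\le M}(C_i\tilde x_i^k+\tilde r_i^k-d_i)\|\in L^\kappa$.

If $\alpha=1$, then $x^k=\tilde x^k$. For $2\le\kappa\le\kappa_-/2$, (A.8) bounds the right side of (A.10) by $8c\sqrt{mH_0}\,\kappa^{3/2}/\beta$. Markov's inequality with $\kappa=\ln(1/\delta)$ proves (7), since $8\exp(1)<22$.

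**Step 5: Values held by OFF agents.** In this step, $\mathsf C$ denotes deterministic constants that do not depend on the iteration. Fix an agent $i$, and put

$$
o^k=\big(E_i(x_i^k-x_i^\star),\ C_ix_i^k+r_i^k-d_i\big),\qquad\eta^k=\tilde o^k-o^{k-1}.
$$

Then $o^k-o^{k-1}=\chi_i^k\eta^k$ and $\eta^{k+1}=(1-\chi_i^k)\eta^k+\tilde o^{k+1}-\tilde o^k$. By (A.1),

$$
\|o^k\|^2+\|\eta^k\|^2\le\mathsf C(1+H_{k-1}),\qquad\|\tilde o^{k+1}-\tilde o^k\|\le\mathsf C(\|\Delta^k\|+\|\Delta^{k+1}\|).
$$

For finite $n\ge j$, let $I=(\mathbb E_{j-1}\sum_{k=j}^n\|\eta^k\|^2)^{1/2}$. The triangle inequality gives

$$
I\le\|\eta^j\|+\sqrt{1-\alpha}\,I+\mathsf C\sqrt{V_{j-1}},
$$

so $I^2\le\mathsf C(1+H_{j-1})$ uniformly in $n$. By (F2), $\sum_k\|\eta^k\|^2\in L^{\kappa/2}$. The decomposition (A.9), applied to $(o,\eta,\chi_i,\alpha)$, and (F3) now give $\sup_M\|\sum_{k\le M}\eta^k\|\in L^\kappa$. Since

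$$
\sum_{k=1}^Mo^k=\sum_{k=1}^M\tilde o^k-\sum_{k=1}^M\eta^k+o^M-o^0,
$$

Step 4 yields the first claim of (6).

Finally, $\mathbb E_{k-1}G^k=\alpha\tilde G^k+(1-\alpha)G^{k-1}$, and $\tilde G^k\le2cV_{k-1}$ by (A.3). Hence

$$
\mathbb E_{j-1}\sum_{k\ge j}G^{k-1}\le\frac{G^{j-1}}\alpha+2cV_{j-1}\le\mathsf C(1+H_{j-1}),
$$

and $\sum_kG^k\in L^{\kappa/2}$ by (F2). Convexity and nonnegativity of the $G_i$ give $M\,\mathrm{Obj}_M\le\sum_kG^k+\mathsf CM\,\mathrm{Res}_M$. This proves the second claim of (6). ∎

## Appendix B: Proof of Theorem 2

We construct a slightly biased law $\mathbb Q$ for the activations, under which the mean error grows exponentially. Hölder's inequality then transfers this growth to a moment under the true law.

Throughout, $\epsilon$ is sufficiently small. Constants in $O(\cdot)$ may depend on $\mathcal G,\alpha,p,c,\kappa$, but not on $\epsilon$ or $k$.

**Step 1: Choice of the instance and the bias.** We normalize $\phi$ by $\sum_i\phi_i=0$ and $\|\nabla\phi\|=2\sqrt m$, and put $g=\nabla\phi/(2\sqrt m)$. There are two cases, according to which term attains the maximum in (9).

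- *First term (so $p>0$).* Let $\phi$ attain (2), so that $\sum_e(g_e^2-1/m)^2=\mu-1/m$. Put
$$
h_e=\frac{4(2-\beta)(g_e^2-1/m)}{\mu-1/m},\qquad J=\frac{1-p}p\|h\|^2.
$$
- *Second term (so $\alpha<1$).* Let $\phi$ be the centered and scaled indicator of an agent $i_0$ of minimum degree. Put $h_e=h_0$ on the links at $i_0$ and $h_e=0$ elsewhere, where
$$
h_0=\frac{4(2-\beta)}{1-n_{\min}/m},\qquad J=\frac\alpha{1-\alpha}h_0^2.
$$

With $\Gamma=\beta(2-\beta)/2$, both cases satisfy

$$
\sum_eh_e\Big(g_e^2-\frac1m\Big)=4(2-\beta),\qquad\kappa_+=1+\frac J{4\Gamma}. \tag{A.11}
$$

Problem (8) has solution $x^\star=\epsilon^2\phi$ and multiplier $y^\star=(0,2\epsilon^3)^T$. We use the error vector $w=(s,u)\in\mathbb R^{4m}$ of Appendix A, without projection. Combining $2\tilde x_i+E_i^T\tilde y_i=0$ with the definition of $Y_i$ gives

$$
\tilde y_i-y^\star=\Big(I+\frac{E_iE_i^T}{4cn_i}\Big)^{-1}\frac{\sum_{e\ni i}s_e-(\nabla^Tu)_i}{n_i}. \tag{A.12}
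$$

So the full step is a linear map, $\tilde w=\hat Tw$.

The inverse in (A.12) equals $P_i+O(\epsilon^4)$, where $P_i$ is the orthogonal projection onto the line through $(\epsilon\phi_i,1)^T$. Let $T=T(\epsilon)$ be the map obtained by using $P_i$ in place of the inverse. Then $\hat T=T+O(\epsilon^4)$, and $T(\epsilon)$ is smooth at $\epsilon=0$.

If $f_i=0$, we take the same $x^\star$ and $y^\star=0$. Then $\hat T=T$, and the argument below for $\mathrm{Res}_M$ is unchanged. In that case the recursion for $(x,cy,ct,\lambda)$ does not involve $c$, which justifies Remark 3.

**Step 2: Spectral structure of $T$.** Define

$$
(By)_e=\Big(\frac{y_i+y_j}2,\frac{y_i-y_j}2\Big),\qquad\Sigma(s,u)=(s,-u).
$$

Since $B^TB=\operatorname{diag}(n_iI/2)$, the matrix $P=B\operatorname{diag}(P_i)(B^TB)^{-1}B^T$ is an orthogonal projection. By construction, $Tw=P\Sigma w+(0,u)$. Therefore $T=(I+U)/2$, where $U=(2P-I)\Sigma$ is orthogonal. It follows that $T_\beta=I+\beta(T-I)$ satisfies

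$$
\|T_\beta w\|^2=\|w\|^2-2\Gamma\|(T-I)w\|^2. \tag{A.13}
$$

A vector $w$ is fixed by $T$ exactly when all the $s_e$ equal one vector in $\bigcap_i\operatorname{range}P_i$ and

$$
\epsilon\phi_i(\nabla^Tu^{(1)})_i+(\nabla^Tu^{(2)})_i=0\qquad\text{for all }i. \tag{A.14}
$$

Here the superscripts denote the two coordinates of $\mathbb R^2$.

For $\epsilon>0$, the intersection of the ranges is $\{0\}$. The $N$ equations (A.14) are independent, because a dependence with coefficients $\gamma_i$ would make both $\gamma_i$ and $\gamma_i\phi_i$ constant in $i$. So the fixed space has dimension $2m-N$. For $\epsilon=0$, the intersection is a line and (A.14) has rank $N-1$, so the dimension is $2m-N+2$.

By continuity of the eigenvalues of $U$, there is an orthogonal decomposition into $T$-invariant subspaces

$$
\mathbb R^{4m}=\mathcal W_0\oplus\mathcal W_1\oplus\mathcal W_2 .
$$

Here $\mathcal W_0$ is the fixed space and $\dim\mathcal W_1=2$. On $\mathcal W_2$, the map $T-I$ is bounded below uniformly in $\epsilon$. By (A.13), $\|T_\beta|_{\mathcal W_2}\|\le1-\gamma$ for some $\gamma>0$ independent of $\epsilon$.

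To identify $\mathcal W_1$, define the orthonormal vectors

$$
a:\ \ s_e=(0,1/\sqrt m)^T,\ u=0;\qquad\qquad b:\ \ s=0,\ u_e=(g_e,0)^T.
$$

Both are orthogonal to $\mathcal W_0$. For $b$, this follows by summing (A.14) over $i$. Both are fixed by $T(0)$, and hence by $T(0)^T$. So their images under $T-I$ and $(T-I)^T$ are $O(\epsilon)$, and so are their components in $\mathcal W_2$. Thus $\mathcal W_1$ has an orthonormal basis $a'=a+O(\epsilon)$, $b'=b+O(\epsilon)$.

Applied to $a$, the local projections produce $(\epsilon\phi_i,1)^T/\sqrt m+O(\epsilon^2)$. Hence $\langle b,(T-I)a\rangle=\epsilon+O(\epsilon^2)$. By the preceding estimates, also $\langle b',(T-I)a'\rangle=\epsilon+O(\epsilon^2)$.

The restriction of $U$ to $\mathcal W_1$ is orthogonal and close to the identity, so it is a rotation by some small angle $2\psi$. In the basis $(a',b')$, we conclude that

$$
T|_{\mathcal W_1}=\cos\psi\begin{bmatrix}\cos\psi&-\sin\psi\\\sin\psi&\cos\psi\end{bmatrix},\qquad\psi=\epsilon+O(\epsilon^2). \tag{A.15}
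$$

**Step 3: Growth of the mean under $\mathbb Q$.** Under $\mathbb Q$, all indicators remain independent, and their probabilities are deterministic. We define these probabilities recursively.

Let $\bar w^k=\mathbb E_{\mathbb Q}w^k$, with components $\bar w_0^k,\bar w_1^k,\bar w_2^k$ in the three subspaces. Write

$$
\bar w_1^k=A_k(\cos\theta_k\,a'+\sin\theta_k\,b'),\qquad\hat A_k=A_k\exp\Big(\frac{\Gamma\epsilon}{2\beta}\sin4\theta_k\Big),\qquad A_k\ge0.
$$

The first $k_0=\lceil1/\epsilon\rceil$ iterations are unbiased. For $k\ge k_0$, iteration $k+1$ is biased as follows.

- In the first case of Step 1, link $e$ works with probability $(1-p)(1+\epsilon h_e\sin2\theta_k)$.
- In the second case, agent $i_0$ is ON with probability $\alpha(1+\epsilon h_0\sin2\theta_k)$.

Let $h$ also denote the operator that multiplies link block $e$ by $h_e$. In both cases, independence gives

$$
\bar w^{k+1}=\bar w^k+\beta(I+\epsilon\sin2\theta_k\,h)(\hat T-I)\bar w^k. \tag{A.16}
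$$

We prove by induction that, for all $k\ge k_0$,

$$
A_k>0,\qquad\|\bar w_0^k\|\le\epsilon^{-1}\hat A_k,\qquad\|\bar w_2^k\|\le\epsilon^{3/2}\hat A_k. \tag{A.17}
$$

For the base case, note that $\|w^0\|=O(1)$. The first coordinate of $\lambda_i^\star$ is $\phi_i$, so $\langle b,w^0\rangle=-\|\phi\|^2/(4c\sqrt m)\ne0$. Also $\bar w^{k_0}=T_\beta^{k_0}w^0+O(\epsilon^3)$. By (A.13) and (A.15), $A_{k_0}$ is bounded away from zero, while $\|\bar w_0^{k_0}\|=O(1)$ and $\|\bar w_2^{k_0}\|=O(\epsilon^3)$. So (A.17) holds at $k_0$.

Assume (A.17) at $k$. Then $(\hat T-T)\bar w^k=O(\epsilon^3A_k)$, and (A.15) gives

$$
(\hat T-I)\bar w^k=\epsilon A_k(-\sin\theta_k\,a+\cos\theta_k\,b)+O(\epsilon^{3/2}A_k). \tag{A.18}
$$

Substituting into (A.16), we obtain

$$
\bar w^{k+1}=T_\beta\bar w^k+\beta\epsilon^2A_k\sin2\theta_k\;h(-\sin\theta_k\,a+\cos\theta_k\,b)+O(\epsilon^{5/2}A_k). \tag{A.19}
$$

We have $\langle a,hb\rangle=0$, and $\langle b,hb\rangle-\langle a,ha\rangle=4(2-\beta)$ by (A.11). Projecting (A.19) onto $\mathcal W_1$ and using (A.13) and (A.15) therefore gives

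$$
\ln\frac{A_{k+1}}{A_k}=\Gamma\epsilon^2(4\sin^22\theta_k-1)+O(\epsilon^{5/2}),\qquad\theta_{k+1}=\theta_k+\beta\epsilon+O(\epsilon^2).
$$

The second relation implies

$$
\sin4\theta_{k+1}-\sin4\theta_k=4\beta\epsilon\cos4\theta_k+O(\epsilon^2). \tag{A.20}
$$

Since $4\sin^22\theta-1=1-2\cos4\theta$, the oscillating terms cancel in $\hat A_k$:

$$
\ln(\hat A_{k+1}/\hat A_k)=\Gamma\epsilon^2+O(\epsilon^{5/2}). \tag{A.21}
$$

The other two projections of (A.19) give

$$
\|\bar w_0^{k+1}\|\le\epsilon^{-1}\hat A_k\big(1+O(\epsilon^3)\big),\qquad\|\bar w_2^{k+1}\|\le\epsilon^{3/2}\hat A_k\big(1-\gamma+O(\epsilon^{1/2})\big).
$$

Together with (A.21), these prove (A.17) at $k+1$.

Put $R_k=\langle a,(\hat T-I)w^k\rangle$. By (A.18), $\mathbb E_{\mathbb Q}R_k=-\epsilon A_k(\sin\theta_k+O(\epsilon^{1/2}))$. The angle $\theta_k$ increases to infinity in small steps, so $|\sin\theta_k|\ge1/2$ infinitely often. Hence

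$$
\limsup_{k\to\infty}\frac1k\ln|\mathbb E_{\mathbb Q}R_k|\ge\Gamma\epsilon^2-O(\epsilon^{5/2}). \tag{A.22}
$$

**Step 4: Return to the true law.** Let $\Lambda_k=d\mathbb Q/d\mathbb P$ on $\mathcal F_k$, and let $\kappa'=\kappa/(\kappa-1)$.

If the mean of a Bernoulli variable changes from $\pi\in(0,1)$ to $\pi(1+x)$, its likelihood ratio has mean $1$ and variance $x^2\pi/(1-\pi)$. By Taylor expansion, the logarithm of the $L^{\kappa'}$ norm of this ratio is

$$
\frac{x^2}{2(\kappa-1)}\,\frac\pi{1-\pi}+O(|x|^3).
$$

By independence,

$$
\ln\|\Lambda_k\|_{L^{\kappa'}}=\frac{J\epsilon^2}{2(\kappa-1)}\sum_{j=k_0}^{k-1}\sin^22\theta_j+O(k\epsilon^3).
$$

Telescoping (A.20) shows that the sum equals $k/2+O(k\epsilon)+O(1/\epsilon)$. Hölder's inequality gives $|\mathbb E_{\mathbb Q}R_k|\le\|R_k\|_{L^\kappa}\|\Lambda_k\|_{L^{\kappa'}}$. Combining this with (A.22), we get

$$
\limsup_{k\to\infty}\frac1k\ln\|R_k\|_{L^\kappa}\ge\epsilon^2\Big(\Gamma-\frac J{4(\kappa-1)}\Big)-O(\epsilon^{5/2}).
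$$

Since $\kappa>\kappa_+$, (A.11) shows that the right side is positive for small $\epsilon$. We fix such an $\epsilon$.

**Step 5: The averaged iterates.** Let $S_M=\sum_{k=1}^M(\sum_iE_ix_i^k-q)$, so that $\|S_M\|=M\,\mathrm{Res}_M$. With probability $\alpha^N$, independently of $\mathcal F_k$, all agents are ON in iteration $k+1$. On this event, (A.2) shows that the second coordinate of $S_{k+1}-S_k$ is $4c\sqrt m\,R_k$. Hence

$$
\|S_{k+1}\|_{L^\kappa}+\|S_k\|_{L^\kappa}\ge4c\sqrt m\,\alpha^{N/\kappa}\|R_k\|_{L^\kappa}. \tag{A.23}
$$

This proves the first part of (10). The second follows because $F(x)=\|x\|^2$ implies $\mathrm{Res}_M^2\le\mathsf C(1+\mathrm{Obj}_M)$ for a constant $\mathsf C$.

Each iteration applies one of finitely many affine maps, so $\mathrm{Res}_M\le\exp(\mathsf C'M)$ surely, for some constant $\mathsf C'>0$. Integrating the tail gives

$$
\mathbb E\,\mathrm{Res}_M^\kappa\le1+\kappa\,\mathsf C'M\,\sup_{x\ge1}x^\kappa\,\mathbb P(\mathrm{Res}_M>x).
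$$

By (10), there are therefore $M_j\to\infty$ and $x_j$ such that $x_j^\kappa\,\mathbb P(\mathrm{Res}_{M_j}>x_j)>j$. Setting $\delta_j=x_j^{-\kappa}<1/j$ proves (11). ∎

## Appendix C: Proof of Corollary 1(c)

If $\bar p\le1/2$, then $\beta\ge1/8$. The function $v(\pi)\ln(1/\pi)$ is bounded on $(0,1/2]$. Hence (5) gives $\kappa_-=\Omega(\ln(1/\bar p))$.

For the upper bound, carry out Steps 1–3 of Appendix B with $c=1$ and with $(\alpha,p)$ replaced by reference values. Use $(1,1/2)$ if $\bar p=p$, and $(1/2,0)$ otherwise. This gives an instance and a law $\mathbb Q$ for which the left side of (A.22) is at least some $b_{\mathcal G}>0$ depending only on $\mathcal G$.

Every value of an indicator that $\mathbb Q$ allows has true probability at least $\bar p$. Thus $\Lambda_k\le\bar p^{-(N+m)k}$, and Jensen's inequality gives, for $\kappa\ge1$,

$$
\mathbb E|R_k|^\kappa\ge\bar p^{(N+m)k}\,|\mathbb E_{\mathbb Q}R_k|^\kappa .
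$$

By (A.23), $\kappa^\star\le1+(N+m)\ln(1/\bar p)/b_{\mathcal G}$. ∎
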